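# Inference after Arbitrary Selection in Multivariate Regression: the Minimax Cost of an Unknown Error Covariance

Claude

*Autonomous unpublished manuscript*

**Summary.** We study confidence intervals for a coefficient of a Gaussian multivariate regression after an arbitrary selection rule has been run on all $n$ subjects. Coverage must hold conditionally on selection, in finite samples, with the covariance of the $p$ responses unknown. Without selection, or with a known covariance, the optimal length is of order $n^{-1/2}$ in every dimension. We show that when both difficulties are present, the minimax length is of order $n^{-1/2}+p/n$ for $p\le cn$. Over a standard class of precision matrices with $s$ nonzero entries per row, where $p$ may far exceed $n$, it is of order $n^{-1/2}+\min\{s\log p/n,\sqrt{\log p/n}\}$. Root-$n$ inference is therefore possible exactly when $p=O(\sqrt n)$ in the first case and $s\log p=O(\sqrt n)$ in the second. The upper bounds come from a general existence lemma for conditional confidence regions.

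**Keywords.** High-dimensional responses; Minimax length; Multivariate regression; Precision matrix; Selective inference.

## 1 Introduction

Epigenetic studies regress many correlated markers on a few exposures and report the markers that appear to respond. For this purpose Zhang et al. (2017) introduced a weighted square-root LASSO, with the precision matrix estimated by the method of Cai et al. (2011). They stressed that selection can use the whole sample, and left subsequent inference open. Such inference faces two obstacles: (1) the selection event is very complicated, since the weights and the precision matrix are fitted to the same data; and (2) the effect of selection on a coefficient depends on the unknown correlation between markers.

Much is known about the first obstacle; see Neufeld et al. (2026) for a review. Lee et al. (2016) gave exact conditional intervals when the covariance is known. Fithian et al. (2014) treated arbitrary selection events for natural parameters of exponential families. Tian et al. (2018) allowed an unknown scalar variance for the square-root LASSO, and Liu et al. (2023) obtained asymptotic intervals for black-box rules under a smoothness condition.

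Less is known about the second. When the covariance is unknown, a regression coefficient is a nonlinear function of the natural parameter, and conditioning does not remove the nuisance. Plug-in estimates of the noise level or covariance have asymptotic guarantees in fixed dimension (Tibshirani et al. 2018; Andrews et al. 2024). Dharamshi et al. (2024) handled an unknown covariance by withholding information from the selection step. Chen and Gao (2026) obtained an exact test after clustering by strengthening the null hypothesis. To our knowledge, no root-$n$ interval with finite-sample conditional coverage was available for general full-sample selection with an unknown covariance, and it was not known in which dimensions one can exist.

We answer this question with matching upper and lower bounds. Our rates resemble known ones. Portnoy (1988) studied the condition $p^2/n\to0$ for natural parameters, and $n^{-1/2}+s\log p/n$ appears in Ren et al. (2015) and Cai and Guo (2017). Those targets are difficult even without selection. Ours has an exact $t$-interval in every dimension, so the extra term is caused entirely by selection.

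Section 2 gives the model and the procedure, and Section 3 states the results. Section 4 applies them to the weighted square-root LASSO, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 Model and Procedure

Let
$$Y_i=BX_i+\epsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
where $B\in\mathbb R^{p\times q}$, $q$ is fixed, and the $\epsilon_i$ are independent $N(0,\Sigma)$. Put $\Omega=\Sigma^{-1}$ and $\theta=(B,\Sigma)$. Let $Y$ and $X$ have rows $Y_i'$ and $X_i'$, and let $f_\theta$ be the density of $Y$. The target is $\beta=B_{11}$, and $\sigma^2=\Sigma_{11}$.

The design is fixed with $X'X=nI$, and $x$ is its first column. A linear change of covariates reduces any full-rank design and any contrast $v$ of a row of $B$ to this case, multiplying lengths by $\{nv'(X'X)^{-1}v\}^{1/2}$. Let $\hat B$ be the least squares estimator, $S=(Y-X\hat B')'(Y-X\hat B')/n$, $\hat\beta=\hat B_{11}$ and $\hat\sigma^2=S_{11}$.

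We consider two parameter spaces $\Theta$, with $B$ unrestricted in both.

**Case (a).** $\Sigma$ is any positive definite matrix. Put $\lambda=\sqrt{p/n}$ and $m=1$.

**Case (b).** Each row of $\Omega$ has at most $s\ge1$ nonzero off-diagonal entries, the absolute row sums of $\Sigma$ and $\Omega$ are at most a constant $M>1$, and $p\ge2$. Put $\lambda=\sqrt{\log p/n}$ and $m=\min(s,1/\lambda)$.

In both cases define
$$\rho=n^{-1/2}+m\lambda^2.$$

A *selection event* is any measurable $A\subset\mathbb R^{n\times p}$ of positive measure. A possibly randomized interval $I$ is *valid* if $P_\theta(\beta\notin I\mid A)\le\alpha$ for every $\theta\in\Theta$, however small $P_\theta(A)$ is. Conditional intervals can have infinite expected length even when $\Sigma$ is known (Kivaranovic and Leeb 2021), so we use the median. For fixed $\pi\in(0,1)$, the minimax length is
$$\mathcal L=\sup_A\ \inf_{I\text{ valid}}\ \sup_{\theta\in\Theta:\,P_\theta(A)\ge\pi}\operatorname{median}_\theta\big(|I|/\sigma\mid A\big).$$

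The procedure is as follows.

*Step 1.* Form the region $\mathcal C(Y)=\{\theta:|\beta-\hat\beta|\le C_1\hat\sigma\rho\}$.

*Step 2.* Choose a function $\chi:\mathbb R^{n\times p}\to[0,1]$ such that, for all $\theta\in\Theta$,
$$E_\theta\big[\chi\,1_A\,1\{\theta\notin\mathcal C(Y)\}\big]\le\alpha P_\theta(A),\qquad E_\theta[(1-\chi)1_A]\le\varepsilon.\tag{2.2}$$

*Step 3.* Report $\hat\beta\pm C_1\hat\sigma\rho$ with probability $\chi(Y)$, and the whole line otherwise.

The first inequality in (2.2) gives validity. The second makes the uninformative answer rare. The difficulty is to show that (2.2) has a solution for every $A$.

## 3 Theoretical results

The first lemma applies to any family of positive densities and any region $\mathcal C(Y)$ for which the sets $\{Y:\theta\in\mathcal C(Y)\}$ are measurable. Suppose that to each $\theta_0\in\Theta$ we attach:

- a measurable set $G_{\theta_0}$ of data sets;
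- affine bijections $\Phi_{t,h}$ of the sample space, with absolute Jacobians $j_{t,h}$, indexed by a step $t\in[0,1]$ and a direction $h$;
- slopes $D_h(\theta)$ such that $N(\theta):=\max_hD_h(\theta)=\max_h|D_h(\theta)|$ exists and $N(\theta_0)=0$.

We require the following for every $\theta_0$, with common constants $C_0$ and $K$.

**(C1)** $P_{\theta_0}(G_{\theta_0})\ge1-\varepsilon/4$.

**(C2)** If one of the maps sends $\tilde Y$ into $G_{\theta_0}$, then for all $t,h,\theta$,
$$\Big|\log\frac{j_{t,h}f_\theta(\Phi_{t,h}\tilde Y)}{f_\theta(\tilde Y)}+tD_h(\theta)\Big|\le C_0\Big(1+\frac{tN(\theta)}K\Big).$$

**(C3)** If $G_{\theta_0}\cap G_\theta\ne\emptyset$, then $N(\theta)\le C_0$.

**(C4)** If $Y\in G_{\theta_0}$ and $N(\theta)<K$, then $\theta\in\mathcal C(Y)$.

None of these conditions involves the selection event.

**Lemma 1.** *Let $\alpha,\varepsilon\in(0,1)$. If (C1)–(C4) hold with $K\ge8e^{18C_0}/(\alpha\varepsilon)$, then (2.2) has a solution for every $A$.*

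The proof starts from the classical duality between tests and least favorable priors (see Elliott et al. 2015). This reduces the lemma to an anti-concentration inequality for a ratio of two mixtures, related in spirit to Ball's (1993) bound on Gaussian surface area.

The second lemma gives lower bounds. Write TV for total variation distance.

**Lemma 2.** *For $\alpha\in(0,1/4)$ and $\pi\in(0,1)$ there is $\eta>0$ with the following property. Let $\bar P$ be a mixture of laws in $\Theta$ with $\beta=0$ and $\sigma=1$. Let $\theta_1,\dots,\theta_J\in\Theta$ have $\beta=\beta_*>0$. For selection events $A_i$, put $A=\bigcap_iA_i$ and $Q=J^{-1}\sum_iP_{\theta_i}(\cdot\mid A_i)$. If $\bar P(A^c)+\mathrm{TV}(Q,\bar P)\le3\eta$, then $\mathcal L\ge\beta_*$.*

We now state the main results.

**Theorem 1.** *Let $\alpha,\varepsilon\in(0,1)$. There are $c,C_1>0$, depending only on $\alpha,\varepsilon,q,M$, such that in either case, if $\lambda\le c$, then (2.2) has a solution for every selection event. Consequently $\mathcal L\le C\rho$ whenever $\lambda\le c'$, where $C,c'>0$ depend only on $\alpha,\pi,q,M$.*

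**Theorem 2.** *Let $\alpha\in(0,1/4)$ and $\pi\in(0,1)$. There is $c>0$, depending only on $\alpha,\pi,M$, such that:*

*(a) in Case (a), $\mathcal L\ge c\{n^{-1/2}+\min(p/n,1)\}$;*

*(b) in Case (b), if $\log p\le n$ and $s\le p^{1/3}$, then $\mathcal L\ge c\rho$.*

Under the conditions of both theorems, we thus have
$$\mathcal L\asymp\frac1{\sqrt n}+\frac pn\quad\text{in Case (a)},\qquad \mathcal L\asymp\frac1{\sqrt n}+\min\Big\{\frac{s\log p}n,\sqrt{\frac{\log p}n}\Big\}\quad\text{in Case (b)}.$$
Below the threshold in Case (a), the classical constant can also be recovered. Let $z_a$ be the upper $a$-quantile of $N(0,1)$.

**Theorem 3.** *In Case (a), let $p=o(\sqrt n)$, $0<\alpha'<\alpha<1$ and $\varepsilon\in(0,1)$. There is $\delta>0$ such that, for all large $n$ and every $A$, some valid interval equals $\hat\beta\pm z_{\alpha'/2}\hat\sigma/\sqrt n$ with $P_\theta$-probability at least $1-\varepsilon$ whenever $P_\theta(A)\ge1-\delta$.*

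**Remark 1.** If $\Sigma$ is known, then $\mathcal L\asymp n^{-1/2}$ for all $p$. For the upper bound, apply Lemma 1 to the shifts $Y\pm tn^{-1/2}x(\Sigma e_1/\sigma)'$, with $N(\theta)=\sqrt n|\beta-\beta_0|/\sigma$. The term $m\lambda^2$ is therefore the cost of the unknown covariance.

**Remark 2.** Theorem 2 allows any $\pi<1$, so a selection that occurs with probability $0.999$ can already destroy the root-$n$ rate. In Case (b) this happens at $B=0$, $\Sigma=I$, even if coverage is required only when $B$ has at most $s+1$ nonzero entries.

## 4 Application

Let $A$ be the event that the weighted square-root LASSO selects a given coefficient, or a given support. Theorem 1 requires only measurability. It therefore covers the ridge weights, the estimated precision matrix and any data-driven tuning, all computed from the full sample.

The AR(1) covariance $0.8^{|i-j|}$ used by Zhang et al. (2017) belongs to Case (b) with $s=2$ and $M=9$. Over this class, valid root-$n$ intervals exist as long as $\log p=O(\sqrt n)$. Their fractional Gaussian noise has a dense precision matrix and is covered by Case (a).

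Their methylation data have $n=169$ and $p=151$, so $p/n\approx0.89$ while $n^{-1/2}\approx0.08$. Our constants are unspecified, so this comparison is only indicative. Theorem 2 does show that when $p\asymp n$ and $\Sigma$ is unrestricted, no method gives shrinking valid intervals for all selection rules.

## 5 Concluding remarks

We determined the minimax length of conditional intervals after full-sample selection, for unrestricted and for sparse precision matrices. Three questions remain. First, Lemma 1 proves that $\chi$ exists but gives no efficient algorithm, and its constants are large. Second, the lower bounds concern the worst selection event, and the event produced by a particular LASSO may be easier. Third, the least favorable matrices in Case (a) are ill conditioned, and we do not know the sharp rate under eigenvalue bounds alone.

## Appendix

**Proof of Lemma 1.**

*Step 1: duality.* The functions with values in $[0,1]$ form a convex, weak-$*$ compact subset of $L^\infty$. Each inequality in (2.2) is a closed affine constraint. If (2.2) has no solution, then finitely many of the constraints already have none.

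By separation, there are then $\theta_1,\dots,\theta_J$ and weights $w_i,v_i\ge0$, for the first and second inequalities respectively, such that the weighted sum of left minus right sides is positive for every $\chi$. Taking $\chi=0$ shows that $\sum v_i>0$, so we normalize $\sum v_i=1$. Write $f_i=f_{\theta_i}$, $G_i=G_{\theta_i}$ and
$$f=\sum w_if_i,\qquad f^{\rm out}=\sum w_if_i1\{\theta_i\notin\mathcal C(Y)\},\qquad\bar f=\sum v_if_i.$$
The choice $\chi=1\{f^{\rm out}<\bar f\}$ gives $\int_A\{\min(f^{\rm out},\bar f)-\alpha f\}>\varepsilon$. Hence
$$\int\min(f^{\rm out},\bar f)\,1\{f\le\bar f/\alpha\}>\varepsilon.\tag{A.1}$$
We show that (A.1) is impossible.

*Step 2: localization.* Let $F=\{\sum v_if_i1_{G_i}\ge\bar f/2\}$. By (C1),
$$\int_{F^c}\bar f\le2\sum v_iP_{\theta_i}(G_i^c)\le\varepsilon/2.$$
Write $\min(f^{\rm out},\bar f)=\sum_lv_lf_l\min(f^{\rm out}/\bar f,1)$. By (C1) and (C4), the left side of (A.1) is at most $3\varepsilon/4+\sum_lv_lI_l$, where
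$$I_l=\int_{F_l}\frac{f_l}{\bar f}\sum_{i:N_i\ge K}w_if_i,\qquad F_l=F\cap G_l\cap\{f\le\bar f/\alpha\}.$$
Here $N_i=N(\theta_i)$ is computed at $\theta_0=\theta_l$. It suffices to prove $I_l\le\varepsilon/4$.

*Step 3: a change of variables for each component.* Fix $l$, and put $r=\bar f/f_l$ and $\kappa=e^{2C_0}$. Choose $h_i$ with $D_{h_i}(\theta_i)=N_i$. In the $i$th term of $I_l$, substitute $Y=\Phi_{t,h_i}\tilde Y$ and average over $0\le t\le K/N_i\le1$. This gives
$$I_l=\frac1K\int\!\!\int_0^1\sum_{i:N_i\ge K}w_iN_i1\{tN_i\le K\}\,j_{t,h_i}\Big(\frac{f_i1_{F_l}}r\Big)(\Phi_{t,h_i}\tilde Y)\,dt\,d\tilde Y.\tag{A.2}$$

Fix $\tilde Y$, and let $\mathcal R$ be the set of points $\Phi_{t,h}\tilde Y$ that lie in $F_l$. If $\mathcal R$ is empty, the inner integral vanishes. Otherwise (C2) shows that, whenever $tN_i\le K$,
$$\kappa^{-1}\le\frac{j_{t,h}f_i(\Phi_{t,h}\tilde Y)}{e^{-tD_h(\theta_i)}f_i(\tilde Y)}\le\kappa.\tag{A.3}$$

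We first show that $r$ is nearly constant on $\mathcal R$. At any point of $\mathcal R$, at least half of $r=\sum v_if_i/f_l$ comes from indices $i$ for which that point lies in $G_i\cap G_l$. These indices have $N_i\le C_0$ by (C3). For them, (A.3) shows that $f_i/f_l$ stays within a factor $\kappa^3$ of its value at $\tilde Y$ throughout $\mathcal R$. The supremum $r_+$ and infimum $r_-$ of $r$ on $\mathcal R$ therefore satisfy $r_+\le2\kappa^6r_-$.

Next define the nonincreasing, piecewise smooth function
$$g(t)=\sum_{i:N_i\ge K}w_if_i(\tilde Y)e^{-tN_i}1\{tN_i\le K\}.$$
Since $D_h(\theta_i)\le N_i$, (A.3) gives $j_{t,h}f(\Phi_{t,h}\tilde Y)\ge g(t)/\kappa$ for *every* direction $h$. On $F_l$ we have $f\le rf_l/\alpha$. Applying (A.3) to $f_l$, we find that $\Phi_{t,h}\tilde Y\in F_l$ implies
$$g(t)\le g_*:=\kappa^2r_+f_l(\tilde Y)/\alpha.$$
By the upper bound in (A.3), the inner integral in (A.2) is at most
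$$\frac\kappa{r_-}\int_0^1\{-g'(t)\}1\{g(t)\le g_*\}\,dt\le\frac{\kappa g_*}{r_-}\le\frac{2\kappa^9}\alpha f_l(\tilde Y).$$
Thus $I_l\le2\kappa^9/(\alpha K)\le\varepsilon/4$. Q.E.D. $\square$

**Proof of Lemma 2.** Let $I$ be valid for $A$. Since $A\subset A_i$,
$$P_{\theta_i}(A,\beta_*\notin I)\le\alpha P_{\theta_i}(A)\le\alpha P_{\theta_i}(A_i),$$
so $Q(A,\beta_*\notin I)\le\alpha$. Also $\bar P(A,0\notin I)\le\alpha$. It follows that $\bar P(A,|I|<\beta_*)\le2\alpha+3\eta$.

By Markov's inequality, the parameters with $P_\theta(A)<\pi$ have mixing weight at most $3\eta/(1-\pi)$. If all the others had conditional median length below $\beta_*$, then
$$\bar P(A,|I|<\beta_*)\ge\tfrac12\{1-3\eta-3\eta/(1-\pi)\}.$$
Since $\alpha<1/4$, this is a contradiction for small $\eta$. Q.E.D. $\square$

**Proof of Theorem 1.** We verify (C1)–(C4). Below, $C$ depends only on $\varepsilon,q,M$, and in particular not on $K$. We assume that $\lambda$ is small and $\lambda\le1/(2K)$. Note that $n^{-1/2}\le2\lambda$.

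*Notation.* Fix $\theta_0=(B_0,\Sigma_0)$. In Case (a), multiply $Y$ on the right by an upper triangular matrix with positive diagonal so that $\Sigma_0=I$, and set $M=1$. This only rescales the first response, so it leaves the definition of $\mathcal C$ unchanged. All objects attached to $\theta_0$ are defined in these coordinates.

Let $|\cdot|_*$ be the $\ell_2$ norm in Case (a) and the $\ell_1$ norm in Case (b), and let $\|\cdot\|_*$ be the induced operator norm. Put
$$\|H\|=\max\{a'Hb:|a|_*\le1,\ |b|_*\le1\},$$
which is the spectral norm in Case (a) and the largest absolute entry in Case (b). Define
$$Z=(X,\ Y-XB_0'),\qquad\Gamma=\operatorname{diag}(I_q,\Sigma_0),\qquad\Xi=Z'Z/n-\Gamma.$$
For another parameter $\theta$, put $\Delta=B-B_0$, $\Lambda=\Omega-\Omega_0$ and
$$R_0=\begin{pmatrix}0\\ \Omega_0\end{pmatrix},\qquad U=\begin{pmatrix}-\Delta'\Omega\\ \Lambda\end{pmatrix},\qquad u=e_1'\Delta'\Omega\Sigma_0e_1.$$
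We have $\|\Lambda\|_*\le\|U\|$ in Case (a) and $\|\Lambda\|_*\le\min(3s\|U\|,2M)$ in Case (b). Also $\beta-\beta_0-u=e_1'U\Sigma\Lambda\Sigma_0e_1$. Hence
$$\|\Lambda\|_*\le Cm(\lambda+\|U\|),\qquad|\beta-\beta_0-u|\le Cm\|\Sigma\|_*\|U\|(\lambda+\|U\|).\tag{A.4}$$

*Condition (C1).* Let
$$G_{\theta_0}=\{\|\Xi\|\le L\lambda,\ |\hat\beta-\beta_0|\le Ln^{-1/2}\}.$$
Then (C1) holds for a large $L=L(\varepsilon,q,M)$. This follows from the standard spectral bounds for Gaussian matrices in Case (a), and from Bernstein's inequality and a union bound in Case (b) (Vershynin 2018, Chapters 2 and 4). On $G_{\theta_0}$,
$$\|S-\Sigma_0\|+\|\hat B-B_0\|\le C\lambda,\qquad\sigma_0/2\le\hat\sigma\le2\sigma_0.\tag{A.5}$$

*The maps.* For $h=(a,b)\in\mathbb R^{q+p}\times\mathbb R^p$, set
$$\Phi_{t,h}Y=Y+tZab',\qquad D_h(\theta)=na'\Gamma Ub.$$
We use two kinds of direction:

1. all pairs with $|a|_*\le1/(n\lambda)$ and $|b|_*\le1$;
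2. the pairs $a=\pm e_1/(Kn\rho)$, $b=\Sigma_0e_1$.

Then
$$N(\theta)=\max\Big\{\frac{\|\Gamma U\|}\lambda,\frac{|u|}{K\rho}\Big\},\qquad\|U\|\le M\lambda N(\theta).\tag{A.6}$$
Every direction has $|a|_*\le2n^{-1/2}$ and $|b|_*\le M$. Let $a_2$ denote the last $p$ coordinates of $a$. Then $|a_2'b|\le1/2$ and $j_{t,h}=(1+ta_2'b)^n$.

*Condition (C2).* The inverse of $\Phi_{t,h}$ has the same form, with $t$ replaced by $-t/(1+ta_2'b)$. Applied to a point of $G_{\theta_0}$, it changes $Z'Z/n$ by at most $Cn^{-1/2}$ in the norm $\|\cdot\|$. At every $\tilde Y$ covered by (C2), we therefore have
$$\|\Xi\|\le C\lambda,\qquad|\Xi_{1,q+1}|=|\hat\beta-\beta_0|\le Cn^{-1/2}.$$
Since $(\tilde Y-XB')\Omega=Z(R_0+U)$ and $a'\Gamma R_0b=a_2'b$, the expression inside the absolute value in (C2) equals
$$-tna'\Xi R_0b-tna'\Xi Ub-\tfrac12t^2|Za|_2^2\,b'\Omega b+n\{\log(1+ta_2'b)-ta_2'b\}.$$
We bound the four terms in absolute value. The fourth is at most $C$, and the third is at most $Ct(1+\|U\|)$.

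For directions of the first kind, the first term is at most $C$. The second is at most $Ct|Ub|_*\le Ct(1+\|U\|)$, where in Case (b) we use $|Ub|_1\le q\|U\|+2M$.

For directions of the second kind, $R_0b=e_{q+1}$, so the first term is at most $Cn^{-1/2}/(K\rho)\le C$. The upper left $q\times q$ block of $\Xi$ is zero. By (A.4) and (A.6), the second term is thus at most
$$\frac{Ct\lambda\|\Lambda\|_*}{K\rho}\le\frac{Ctm\lambda^2\{1+N(\theta)\}}{K\rho}\le\frac{Ct\{1+N(\theta)\}}K.$$
Finally, $\|U\|\le MN(\theta)/K$. This proves (C2) with a constant independent of $K$.

*Condition (C3).* Let $Y\in G_{\theta_0}\cap G_\theta$, and apply (A.5) at both parameters. In Case (a), the bounds at $\theta$ read
$$(1-C\lambda)\Sigma\preceq S\preceq(1+C\lambda)\Sigma,\qquad\|\Sigma^{-1/2}(\hat B-B)\|\le C\lambda,\qquad|\hat\beta-\beta|\le L\sigma n^{-1/2}.$$
In either case we obtain
$$\|\Sigma-\Sigma_0\|+\|\Delta\|\le C\lambda,\qquad\|\Sigma\|_*+\|\Omega\|_*\le C,\qquad|\beta-\beta_0|\le Cn^{-1/2}.$$
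As $\Lambda=\Omega(\Sigma_0-\Sigma)\Omega_0$, this gives $\|U\|\le C\lambda$. Then (A.4) gives $|u|\le C\rho$, and so $N(\theta)\le C$.

We can now fix $C_0$, then $K$ as in Lemma 1, and then $c$.

*Condition (C4).* If $N(\theta)<K$, then $\|U\|\le MK\lambda$ and $|u|\le K^2\rho$. Moreover $\|\Sigma\|_*\le C$. This is assumed in Case (b) and follows from $\|\Omega-I\|\le1/2$ in Case (a). By (A.4), $|\beta-\beta_0|\le CK^2\rho$. On $G_{\theta_0}$ this yields $|\beta-\hat\beta|\le C_1\hat\sigma\rho$ with $C_1=CK^2$.

Lemma 1 now gives a solution of (2.2). For the bound on $\mathcal L$, take $\varepsilon=\pi/4$. By (2.2), (C1) and (A.5), whenever $P_\theta(A)\ge\pi$,
$$P_\theta(|I|>4C_1\sigma\rho\mid A)\le(\varepsilon+\varepsilon/4)/\pi<1/2.$$
Q.E.D. $\square$

**Proof of Theorem 2.** Let $\eta$ be as in Lemma 2. First take $A$ to be the whole space, and compare $(B,\Sigma)=(0,I)$ with the parameter in which only $\beta$ is changed, to $\eta/\sqrt n$. This gives $\mathcal L\ge\eta/\sqrt n$. It remains to obtain the second terms, and for this we may assume that $n$ and $p$ exceed any fixed constant.

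*A submodel.* Let $y$ be the first column of $Y$ and $W$ the next $d$ columns. Any remaining columns are independent standard noise. For $\tau\in[0,1/2]$ and $\gamma\in\mathbb R^d$, define $\theta(\tau,\gamma)$ by
$$y\sim N\Big(\frac{\tau x}{1-\tau},\frac I{1-\tau}\Big),\qquad W=(x+y)\gamma'+\text{independent standard noise}.$$
This is an instance of (2.1) with $\beta=\tau/(1-\tau)$. The precision matrix of the first $d+1$ responses is
$$\begin{pmatrix}1-\tau+|\gamma|_2^2&-\gamma'\\-\gamma&I\end{pmatrix}.$$
Put $R=|x+y|_2$ and $V=W'(x+y)/R^2$. The density of $y$ relative to $N(0,I)$ is proportional to $e^{\tau R^2/2}$. Given $y$, we have $V\sim N(\gamma,I/R^2)$. Given $(y,V)$, the law of the data does not depend on $(\tau,\gamma)$.

We take $\bar P=\int P_{\theta(0,\gamma)}\,\nu(d\gamma)$ and $\theta_i=\theta(\tau,\gamma_i)$, where the $\gamma_i$ are chosen at random, as in the covering argument of Wyner (1975). The events $A_i$ will depend only on $(y,V)$, and $P_{\theta_i}(A_i\mid y)=H(R)$ will not depend on $i$. It suffices to show that each of the following is at most $\eta$ on average over the $\gamma_i$:

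(i) $\bar P(A^c)$;

(ii) the TV distance between $N(0,I)$ and its reweighting by $e^{\tau R^2/2}H(R)$;

(iii) the mean, over $y\sim N(0,I)$, of the TV distance between the laws of $V$ given $y$ under $Q$ and under $\bar P$.

Some realization then satisfies Lemma 2, and $\mathcal L\ge\tau$. Expectations over $y$ below are under $N(0,I)$, so $ER^2=2n$ and $\operatorname{Var}R^2=6n$. Let $\zeta\in(0,1)$ be a small constant depending on $\eta$.

*Part (a).* Let $d=\min(p-1,\lfloor c_1n\rfloor)$ with $c_1$ small. We may assume that $d$ is large. Let $k_d$, $S_d$ and $\omega=k_d/S_d$ be the density, survival function and hazard rate of $\chi^2_d$. We use three facts:
$$\frac{t-d+2}{2t}\le\omega(t)\le\frac12,\qquad2t\omega(t)\le e\{(t-d+2)_++2\sqrt d\},\qquad-\frac d{2t^2}\le(\log S_d)''(t)\le0.\tag{A.7}$$
The first fact and the last inequality follow from log-concavity of $k_d$. For the second, put $a=(t-d+2)_+/(2t)$. Then
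$$k_d(t+v)/k_d(t)\ge e^{-av-dv^2/(4t^2)}\ge e^{-1}\quad\text{for }0\le v\le(a+\sqrt d/t)^{-1},$$
and we integrate over $v$. Finally, $(\log S_d)''(t)$ equals the mean of $(\log k_d)''$ plus the variance of $(\log k_d)'$, both under $\chi^2_d$ conditioned to exceed $t$. This gives the remaining inequality.

Put $t_0=(1+\zeta)d$, $r^2=t_0/(2n)$ and $t=r^2R^2$, so that $E(t/t_0-1)^2=3/(2n)$. Let $v_r$ be the volume of a ball of radius $r$ in $\mathbb R^d$. Let $\nu$ be uniform on a cube of volume $\mathcal V$. Draw $J=\lfloor\eta\mathcal V/v_r\rfloor$ independent points $\gamma_i$ from $\nu$, and set
$$A_i=\{|V-\gamma_i|_2\ge r\},\qquad\tau=t_0\omega(t_0)/n.$$
Then $H(R)=S_d(t)$, and $\zeta d/(2n)\le\tau\le d/n$ by (A.7). A union bound gives (i).

For (ii), the weight is proportional to $e^{D(t)}$, where
$$D(t)=\log S_d(t)-\log S_d(t_0)+\omega(t_0)(t-t_0)\le0.$$
By (A.7), $D(t)\ge-d(t/t_0-1)^2$ when $t\ge t_0/2$. By Chebyshev's inequality, the distance in (ii) is at most $E(1-e^D)\le3(d+4)/(2n)$. This is at most $\eta$ for small $c_1$.

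For (iii), fix $y$, and let $\psi$ be the density of $N(0,I/R^2)$ conditioned to lie outside the ball of radius $r$. It is largest on the boundary of the ball, and polar coordinates give
$$v_r\sup\psi=2t\omega(t)/d.$$
Under $Q$, the density of $V$ is $J^{-1}\sum_i\psi(\cdot-\gamma_i)$. Over the draw of the $\gamma_i$, it has mean $\nu*\psi$ and variance at most $(\sup\psi/J)\,\nu*\psi$. By the Cauchy–Schwarz inequality, its expected $L^1$ distance from $\nu*\psi$ on the cube is at most $(\mathcal V\sup\psi/J)^{1/2}$.

As $\mathcal V\to\infty$, the TV distances from $\nu$ to $\nu*\psi$ and to $\nu*N(0,I/R^2)$ tend to zero, and so does the mass outside the cube. By Fatou's lemma, Jensen's inequality and (A.7), the upper limit of (iii) is at most
$$\Big\{\frac{E[2t\omega(t)]}{\eta d}\Big\}^{1/2}\le C\Big\{\frac{\zeta+d^{-1/2}+n^{-1/2}}\eta\Big\}^{1/2}.$$
This is less than $\eta$ for small $\zeta$ and large $d$. Fixing a large $\mathcal V$ gives $\mathcal L\ge\zeta d/(2n)$.

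*Part (b).* Here we use a random polytope, following an idea of Nazarov (2003). Let $k=\lfloor m\rfloor$, and split $d=k\lfloor(p-1)/k\rfloor$ coordinates into $k$ equal blocks. Draw each $u_i$ independently by placing the value $k^{-1/2}$ at one uniformly chosen position in each block. Let $\phi$ be the standard normal density. For a small $c_1\le1/12$, put
$$T^2=c_1k\log p,\qquad J=\Big\lfloor\frac{\eta T}{2\phi(T)}\Big\rfloor,\qquad g=\frac{(1+\zeta)T}{ER}.$$
Let $\nu$ be the point mass at $0$, and set
$$\gamma_i=gu_i,\qquad A_i=\{|Ru_i'V|\le T\}.$$
We may assume that $T$ is large. Since $\sqrt n\le ER\le\sqrt{2n}$ and $k\lambda\le1$, we have $g^2\ge T^2/(2n)$ and $g\le|\gamma_i|_1\le2\sqrt{c_1}$. A union bound gives (i).

Put $\mu=gR$ and $\mu_0=E\mu=(1+\zeta)T$. Then $H(R)=P(\mu):=P\{|N(\mu,1)|\le T\}$. The corresponding truncated normal law has mean $\mu+(\log P)'(\mu)\in[0,T]$ and variance $1+(\log P)''(\mu)\in[0,1]$. Hence
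$$\kappa_0:=-(\log P)'(\mu_0)/\mu_0\in[\zeta/2,1].$$
Set $\tau=\kappa_0g^2$. For small $c_1$, all the $\theta_i$ belong to Case (b), because their absolute row sums are at most $1+C(\tau+|\gamma_i|_1)$.

For (ii), the logarithm of the weight is $\log P(\mu)+\kappa_0\mu^2/2$. Its derivative vanishes at $\mu_0$ and its second derivative lies in $[-1,1]$. It therefore differs from its value at $\mu_0$ by at most $(\mu-\mu_0)^2/2$. As $\mu$ is a $g$-Lipschitz function of $y$, Gaussian concentration gives $Ee^{(\mu-\mu_0)^2/2}\le(1-g^2)^{-1/2}$. The distance in (ii) is thus at most $Cg^2\le\eta$.

For (iii), we may assume $|\mu-\mu_0|\le1$, since this fails with probability at most $g^2$. Given $y$, the density of $RV$ under $Q$, relative to its law $N(0,I)$ under $\bar P$, is $J^{-1}\sum_i\ell(u_i'z)$, where
$$\ell(\xi)=e^{\mu\xi-\mu^2/2}1\{|\xi|\le T\}/P(\mu).$$
Integrating over the interval of length $(1+|\mu-T|)^{-1}$ ending at $T$ gives $P(\mu)\ge\phi(T-\mu)/\{e(1+|\mu-T|)\}$. Therefore
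$$\sup\ell\le e(2+\zeta T)/\phi(T)\le e^{T^2}.$$

If $\xi_1,\xi_2$ are standard normal with correlation $\varrho\ge0$, then $E\ell(\xi_1)\ell(\xi_2)\le e^{2T^2\varrho}$. For $\varrho\ge1/2$ this follows from the bound on $\sup\ell$. For $\varrho<1/2$, the ratio of the joint density to the product of the marginals on $[-T,T]^2$ is at most $(1-\varrho^2)^{-1/2}e^{\varrho T^2/(1-\varrho^2)}\le e^{2T^2\varrho}$.

Now $ku_1'u_2$ is binomial with $k$ trials and success probability at most $2k/p$. Since $k\le p^{1/3}$ and $e^{2T^2/k}\le p^{1/6}$, the expected chi-square divergence is at most
$$\frac{\sup\ell}J+Ee^{2T^2u_1'u_2}-1\le\frac{4e(\zeta+2/T)}\eta+\exp(2p^{-1/6})-1.$$
Choosing $\zeta$ and $c_1$ small, and then $p$ large, proves (iii). Thus $\mathcal L\ge\tau\ge\zeta T^2/(4n)\ge cm\lambda^2$. Q.E.D. $\square$

**Proof of Theorem 3.** Put $\alpha''=(\alpha+\alpha')/2$. Through each $Y$ draw the line
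$$Y^t=Y+tn^{-1/2}x(Se_1/\hat\sigma)',\qquad t\in\mathbb R.$$
Along it the residuals are constant, and $z=\sqrt n(\hat\beta-\beta)/\hat\sigma$ increases at unit speed. The vector $\hat Be_1\sim N(Be_1,\Sigma/n)$ is independent of the residuals and of the other columns of $\hat B$. Given the line, $z$ is therefore normal with variance $1/a$ and mean $z(Y)-b/a$, where
$$a=e_1'S\Omega Se_1/\hat\sigma^2,\qquad b=\sqrt n\,e_1'S\Omega(\hat B-B)e_1/\hat\sigma.$$

Fix a large $D$ and a small $\eta_0$, depending only on $\alpha$ and $\alpha'$. Let $\mathcal C(Y)$ now be the set of $\theta$ for which this mean is within $\eta_0$ of $0$ and this variance is within $\eta_0$ of $1$. The set depends on $Y$ only through its line.

Use the objects and coordinates from the proof of Theorem 1, with $(\alpha,\varepsilon)$ replaced by $(\alpha-\alpha'',\varepsilon/2)$. If $Y\in G_{\theta_0}$ and $N(\theta)<K$, then $\|S-I\|$, $\|\Omega-I\|$ and $\|\hat B-B\|$ are $O(\lambda)$, and $z=O(1)$. Hence $a=1+O(\lambda)$ and $b=z+O(p/\sqrt n)$. So (C4) holds for large $n$, and Lemma 1 supplies a function $\chi$.

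Call $Y$ *interior* if $\{t\in[-D,D]:Y^t\notin A\}$ has Lebesgue measure at most $\eta_0$. At interior points, report the stated interval with probability $\chi(Y)$. In all other cases report the whole line.

For validity, consider a line with $\theta\in\mathcal C$ that has interior points. Let $z_*$ be the infimum of $|z|$ over these points.

- If $z_*<D/2$, then $A$ contains all of $\{|z|\le D/2\}$ except for measure $\eta_0$. Thus $P_\theta(|z|>z_{\alpha'/2}\mid\text{line})\le\alpha''P_\theta(A\mid\text{line})$.
- If $z_*\ge D/2$, then $A$ contains a subset of $\{z_*-2\le|z|\le z_*-1\}$ of measure at least $1/2$. Thus $P_\theta(|z|\ge z_*\mid\text{line})\le Ce^{-cD}P_\theta(A\mid\text{line})\le\alpha''P_\theta(A\mid\text{line})$.

Integrating over these lines, and adding the bound $(\alpha-\alpha'')P_\theta(A)$ from (2.2) for the event $\theta\notin\mathcal C$, proves validity.

Finally, $Y\in G_\theta$ implies $\theta\in\mathcal C(Y)$ and $|z|\le2L$. On such a line, the density of $z$ is at least some $c_2>0$ on $[-D-2L,D+2L]$. If $Y$ is not interior, then $P_\theta(A^c\mid\text{line})\ge c_2\eta_0$. By Markov's inequality, this has probability at most $\delta/(c_2\eta_0)$. The stated interval is therefore reported except with probability at most $\delta+\varepsilon/2+\varepsilon/8+\delta/(c_2\eta_0)$, which is at most $\varepsilon$ for small $\delta$. Q.E.D. $\square$
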